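# Adaptive wavelet estimation for a mixture density model with an unknown mixing ratio and an unknown zero set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the hidden density $f$ in the mixture $g=\theta h+(1-\theta)f$ without knowing $\theta$. The known density $h$ is bounded above and below on a cube. There $f$ is bounded, lies in a ball of $B^s_{r,q}$ with $r<\infty$, and vanishes on an unknown set of arbitrary shape and of measure at least $\varepsilon_0n^{-\alpha}$. For $\alpha=0$, a data-driven wavelet estimator attains the same $L^p$ rate ($1\le p<\infty$) as if $\theta$ were known, and $\theta$ is estimated at the rate $(n\ln^3n)^{-s/(2s+d)}$. For $\alpha>0$, we find the threshold beyond which not knowing $\theta$ costs a power of $n$. Lower bounds are proved for uniform $h$, a large ball and small $\varepsilon_0$. They match up to constants for $\alpha=0$. In the range of $\alpha>0$ covered, they match up to constants or a power of $\ln\ln n$, except at integer smoothness, where a power of $\ln n$ remains.

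**Keywords:** wavelet; mixture model; unknown mixing ratio; minimax rate; data-driven

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density
$$g(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\mathbb R^d,\tag{1.1}$$
where $h$ is a known density and $f$ is to be estimated. In multiple testing, $h$ is uniform and $\theta$ is the proportion of true null hypotheses, which is rarely known.

The wavelet theory for (1.1) takes $\theta$ as given. Liang and Kou [17] treated the quadratic risk, and Kou and Liang [15] obtained upper and lower bounds for the $L^p$ risk. Cao [5, Theorem 5.2] proved $L^p$ rates for a data-driven estimator on Besov balls, including the range $s\le d/r$. That paper leaves open the case of unknown $\theta$, and optimality for $s\le d/r$.

For unknown $\theta$, Nguyen and Matias [18] and Chagny et al. [7] bounded the pointwise quadratic risk on univariate Hölder classes. The estimator of $\theta$ in [7] uses a given interval on which $f$ vanishes. Some such condition is needed: $\operatorname{ess\,inf}f/h=0$ identifies $\theta$ but gives no rate [2]. Parametric rates for $\theta$ are available when the zero set contains an interval or another set from a simple family [19, 20].

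Here we assume nothing about the position or shape of the zero set, only that its measure is at least $\varepsilon_0n^{-\alpha}$. The ratio lies in a known interval of length $\Delta$, so $\Delta=0$ is the setting of [5]. Under the assumptions of Theorem 5.2, one estimator has $L^p$ error of order at most
$$\varphi_n+\min\{\Delta,\rho_n\}$$
without knowing $s,r,q,\varepsilon_0$ or $\alpha$. In this formula, $\varphi_n$ is the minimax rate for known $\theta$ and $\rho_n$ is an explicit rate for estimating $\theta$. Together with the lower bounds of Theorem 6.1, which concern uniform $h$, this gives three conclusions.

- For $\alpha=0$, the knowledge of $\theta$ can be dropped at no cost in rate. The minimax rate for $\theta$ itself is $(n\ln^3n)^{-s/(2s+d)}$.
- For $\alpha>0$, there is no cost below an explicit threshold, and a polynomial cost above it.
- For known $\theta$, the logarithm in [5] is removed when $p<r+2sr/d$, and the rate in [5] is optimal when $p>r+2sr/d$, also for $s\le d/r$.

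The main novelty lies in the first two conclusions. The exponents in $\varphi_n$ are familiar from direct density estimation [10, 12]. Our selection rule follows [5, 12], and the level-dependent thresholds and their adaptive choice go back to [8, 14].

Our estimator of $\theta$ builds on Carpentier, Delattre, Roquain and Verzelen [6]. They estimated the smallest mean of a Gaussian vector by combining Chebyshev polynomials with the empirical Laplace transform. If only a fraction $\varepsilon$ of the means are minimal, their minimax rate contains the factor $\ln^2(1/\varepsilon)$. We weight a Poisson version of their statistic by the residuals of a wavelet estimator. The tests remain valid for every bounded $f$, while for smooth $f$ and small $\alpha>0$ this factor falls to $(\ln\ln n)^2$. The lower bounds use moment matching [4, 6, 16], sparse mixtures [13] and a constrained risk argument [3].

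Section 2 defines the classes and estimators. Section 3 gives an oracle inequality, and Section 4 collects auxiliary results. Upper and lower bounds are proved in Sections 5 and 6, and Section 7 concludes.

## 2. Function spaces and data-driven estimator

Let $D=[0,1)^d$; any other cube is reduced to it by rescaling. Norms are taken on $D$. Fix a known $M\ge2$ and assume $f,h\le M$. The ratio belongs to a known closed interval $\Theta\subset[1/M,1-1/M]$, whose length $\Delta$ may depend on $n$. **If $\Delta>0$, we also assume $h\ge1/M$ on $D$.** No smoothness of $h$ is required.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n,f,h,\theta$ and $\Theta$, and $A\sim B$ if both $A\lesssim B$ and $B\lesssim A$. Throughout, $n$ is sufficiently large.

### 2.1. Wavelets and function spaces

Let $\mathcal D_j$ be the partition of $D$ into dyadic cubes of volume $v_j=2^{-jd}$. Put $\sigma_j=(nv_j)^{-1/2}$, and write $u_Q$ for the average of a function $u$ over $Q$.

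Fix an integer $m\ge1$. Let $P_j$ be the orthogonal projection onto the functions that are polynomials of total degree less than $m$ on each $Q\in\mathcal D_j$. These are the scaling spaces of piecewise polynomial multiwavelets [1]. The kernel $\mathcal K_j(x,y)$ of $P_j$ is $O(v_j^{-1})$, and it vanishes unless $x$ and $y$ lie in the same cube.

**Lemma 2.1** ([9, 11]). *Let $s>0$ and $r,q\in[1,\infty]$.*

*(i) Let $\|f\|_{B^s_{r,q}}\lesssim1$. If $m>s$, the sequence $(2^{js}\|P_jf-f\|_r)_j$ has bounded $\ell_q$ norm. If $m=s$, then $\|P_jf-f\|_r\lesssim(j+1)2^{-js}$. If $s>d/r$, then $\|f\|_{B^{s-d/r}_{\infty,\infty}}\lesssim1$.*

*(ii) Let $\chi\in C_c^\infty((0,1)^d)$, and let $\chi_Q$ be its copy on $Q$ with the same height. Then*
$$\Big\|\sum_j\sum_{Q\in\mathcal D_j}c_Q\chi_Q\Big\|_{B^s_{r,q}(\mathbb R^d)}\lesssim\Big\|\Big(2^{js}\big(v_j\textstyle\sum_{Q\in\mathcal D_j}|c_Q|^r\big)^{1/r}\Big)_j\Big\|_{\ell_q}.$$

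Part (i) consists of the Whitney, Marchaud and embedding inequalities. Our classes are
$$\mathbb F(\varepsilon)=\big\{f\text{ a density on }\mathbb R^d:\ f\le M,\ \|f\|_{B^s_{r,q}(D)}\le M,\ |\{x\in D:f(x)=0\}|\ge\varepsilon\big\}.$$
After rescaling and a change of $M$, the class of [5] is contained in $\mathbb F(0)$.

The zero set need not contain any cube. Nevertheless, it forces many local averages to be small.

**Lemma 2.2.** *Let $r\in[1,\infty]$, $\varepsilon>0$ and $f\in\mathbb F(\varepsilon)$. The cubes $Q\in\mathcal D_j$ with*
$$f_Q\le C\varepsilon^{-1/r}2^{-js}$$
*have total volume at least $\varepsilon/2$. If $s\notin\mathbb N$, then $C$ is independent of $\varepsilon$ and $j$. If $s\in\mathbb N$, one may take either $C\lesssim j+1$ uniformly in $\varepsilon$, or $C$ depending on $\varepsilon$ but not on $j$.*

*Proof.* We use the Remez inequality: for polynomials $\Pi$ of bounded degree,
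$$\sup_Q|\Pi|\le C_\delta|Q|^{-1}\int_E|\Pi|\qquad\text{if }E\subset Q,\ |E|\ge\delta|Q|.\tag{2.1}$$

Let $Z$ be the zero set and $k=\lceil s\rceil-1$. For $x\in D$, let $Q_i\in\mathcal D_i$ contain $x$, let $\Pi_i$ be the projection of $f$ in $L^2(Q_i)$ onto polynomials of degree at most $k$, and put $e_i(x)=|f-\Pi_i|_{Q_i}$. By Lemma 2.1, $\|e_i\|_r\lesssim2^{-is}$, with an extra factor $i+1$ if $s\in\mathbb N$.

The polynomial $\Pi_{i+1}-\Pi_i$ is the projection of $f-\Pi_i$ on $Q_{i+1}$, so it is $O(e_i(x))$ there. For $i\ge j$ it is therefore $O(2^{(i-j)k}e_i(x))$ on $Q_j$. If $x$ is a density point of $Z$, then (2.1) with $E=Z\cap Q_i$ gives the same bounds for $\Pi_i$ itself, once $i$ is large. Telescoping yields
$$f_{Q_j}\le\sup_{Q_j}|\Pi_j|\lesssim\sum_{i\ge j}2^{(i-j)k}e_i(x)\qquad\text{for a.e. }x\in Z.$$
Since $k<s$, the right side has $L^r$ norm $O(2^{-js})$, with an extra factor $j+1$ if $s\in\mathbb N$. Markov's inequality proves the assertions that are uniform in $\varepsilon$.

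For the last assertion, use degree $k=s$. The cubes with $|Z\cap Q|<\varepsilon|Q|/4$ contain a part of $Z$ of measure at most $\varepsilon/4$. On the other cubes, (2.1) gives $f_Q\le C_{\varepsilon/4}e_j$. Markov's inequality, with an exceptional set of measure $\varepsilon/4$, finishes the proof. □

### 2.2. Data-driven estimator

Draw independent Poisson variables $N,N'$ with mean $n/4$. Let $\mathcal X$ consist of the first $N$ observations and $\mathcal X'$ of the next $N'$. If $N+N'>n$, return any point of $\Theta$ and the zero function. This event has exponentially small probability and our estimators are bounded. We may therefore treat $\mathcal X,\mathcal X'$ as independent Poisson processes with intensity $ng/4$.

The constants $\lambda,\lambda',C_0$ below depend only on $d,m,M,p$.

**Selection rule.** Given finitely many elements $u_j$ of a normed space and nondecreasing thresholds $\tau(j)>0$, select $u_{\hat\jmath}$, where
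$$\hat\jmath\in\operatorname*{argmin}_j\{R_j+2\tau(j)\},\qquad R_j=\max_{j'\ge j}\big[\|u_j-u_{j'}\|-2\tau(j')\big]_+.\tag{2.2}$$

**Estimators for a trial ratio.** Let $J=\lfloor d^{-1}\log_2(n/\ln n)\rfloor$ and $w=(1-\theta)f$. For $a\in[0,1]$, put
$$\widehat w_{a,j}(x)=\frac4n\sum_{X\in\mathcal X}\mathcal K_j(x,X)-aP_jh(x).$$
We use the thresholds
$$\tau_i(j)=\lambda\sigma_j\sqrt{j-i+1}\quad(i\le j\le J),\qquad\tau_*(j)=\lambda\sigma_j\sqrt{\ln n}\quad(0\le j\le J).$$
For $i\in\{0,\dots,J,*\}$, let $\widehat w^{\,i}_a(x)$ be selected from the numbers $\widehat w_{a,j}(x)$ by (2.2) with thresholds $\tau_i$. Put $\widehat g_b=\widehat w_b^{\,*}+bh$.

**Estimator of the ratio.** Let $G=\{0,1/n,\dots,1\}$, and let $N_Q$ be the number of points of $\mathcal X'$ in $Q$. For each $a\in G$ we test the hypothesis $\theta\ge a$ in two ways.

The *scan test* rejects if
$$4\sigma_j^2N_Q<ah_Q-\tau_*(j)\quad\text{for some }j\le J,\ Q\in\mathcal D_j.\tag{2.3}$$

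A *polynomial test* is indexed by $b\in G$, a level $j\le J$ with $2^j\ge n^{1/(2m+d)}$, and integers $K\ge1$, $\mu\ge0$ such that
$$k:=K+2\mu\le\min\{\ln n,\ (8\sigma_j)^{-2}\}.$$
Put $L=\sigma_j\sqrt k$ and, for $Q\in\mathcal D_j$,
$$y_Q=e^{(ah-g)_Q/L},\qquad\widehat y_Q=\min\{1,e^{(ah-\widehat g_b)_Q/L}\}.$$
With $T_K$ the Chebyshev polynomial of degree $K$, write
$$F_Q(y)=(y-\widehat y_Q)^{2\mu}\big(T_K(2y-1)-1\big)=\sum_{l=0}^kc_{Q,l}y^l.$$
This polynomial satisfies
$$-2(y-\widehat y_Q)^{2\mu}\le F_Q(y)\le0\ \text{ on }[0,1],\qquad F_Q(y)\ge(y-1)^{2\mu}\big(T_K(2y-1)-1\big)\ge0\ \text{ on }[1,\infty).\tag{2.4}$$
We estimate $U=v_j\sum_QF_Q(y_Q)$ by
$$\widehat U=v_j\sum_Q\sum_{l=0}^kc_{Q,l}Y_{Q,l},\qquad Y_{Q,l}=e^{lah_Q/L}\big(1-4l\sigma_j^2/L\big)^{N_Q}.$$
The test rejects if $\widehat U>\eta:=C_0^k\sqrt{v_j\ln n}$.

Take the smallest $a\in G$ rejected by some test, or $a=1$ if there is none. Let $\widehat\theta$ be the point of $\Theta$ nearest to it.

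**Estimator of the density.** Select $\widehat w$ from $(\widehat w^{\,i}_{\widehat\theta})_{0\le i\le J}$ by (2.2), with the $L^p$ norm and thresholds $\lambda'\sigma_i$. The estimator $\widehat f_n$ is $\widehat w/(1-\widehat\theta)$, truncated to $[0,M]$.

## 3. Oracle inequality

Let $S_j=\frac4n\sum_{X\in\mathcal X}\mathcal K_j(\cdot,X)-P_jg$ and $B_j^*=\max_{j\le j'\le J}|P_{j'}f-f|$. With $j$ ranging over the domain of $\tau_i$, define
$$\mathfrak M_i=\min_j\{B_j^*+\tau_i(j)\},\qquad\aleph_i=\max_j\big[|S_j|-\tau_i(j)\big]_+.$$
The following extension of [5, Theorem 3.1] holds for all trial ratios at once, and so also for $\widehat\theta$.

**Theorem 3.1.** *For all $x\in D$, $a\in[0,1]$ and $i\in\{0,\dots,J,*\}$,*
$$|\widehat w^{\,i}_a(x)-w(x)|\le5\mathfrak M_i(x)+5\aleph_i(x)+C|a-\theta|.$$

*Proof.* In the setting of (2.2), fix $u$ and $j$, and put $E_j=\max_{j'\ge j}[\|u_{j'}-u\|-\tau(j')]_+$. Since $\tau$ is nondecreasing, $R_j\le2E_j$. By the choice of $\hat\jmath$,
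$$\|u_{\hat\jmath}-u_j\|\le R_{\min(j,\hat\jmath)}+2\tau(\max(j,\hat\jmath))\le2R_j+4\tau(j).$$
Hence
$$\|u_{\hat\jmath}-u\|\le5E_j+5\tau(j).\tag{3.1}$$

Now $\widehat w_{a,j}-w=S_j+(1-\theta)(P_jf-f)+(\theta-a)P_jh$, and $\|P_jh\|_\infty\lesssim1$. For $u=w(x)$ we thus have $E_j\le B_j^*(x)+\aleph_i(x)+C|a-\theta|$. Minimizing (3.1) over $j$ proves the theorem. □

## 4. Three propositions

The first proposition controls the stochastic terms.

**Proposition 4.1.** *Let $\lambda$ be large enough.*

*(i) With probability $1-O(n^{-p})$, we have $\aleph_*\equiv0$ and $|4\sigma_j^2N_Q-g_Q|\le\tau_*(j)$ for all $j\le J$ and $Q\in\mathcal D_j$.*

*(ii) For some $C_1=C_1(d,m,M,p)$, we have $\sum_{i=0}^JE[\|\aleph_i\|_p-C_1\sigma_i]_+^p\lesssim n^{-p/2}$.*

*Proof.* Bernstein's inequality for Poisson processes gives
$$P\{|S_j(x)|>C\sigma_j(\sqrt z+\sigma_jz)\}\le2e^{-z},\tag{4.1}$$
and the same bound holds for $4\sigma_j^2N_Q-g_Q$. Here $\sigma_j^2\le1/\ln n$. On each cube $S_j$ is a polynomial, so its supremum is controlled by a fixed number of point values. A union bound with $z=(p+2)\ln n$ proves (i).

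For (ii), put $\kappa=p(p+1)$ and $l=j-i+1\lesssim\ln n$. Then $\sigma_jl\lesssim\sqrt l$. Taking $z=d\kappa l+y$ in (4.1), we obtain, for large $\lambda$,
$$P\{|S_j(x)|>\tau_i(j)+C\sigma_jy\}\le2e^{-d\kappa l-y},\qquad y\ge0.$$
Integrating in $y$ and summing over $j\ge i$ gives $E\aleph_i(x)^\kappa\lesssim\sigma_i^\kappa$.

The variables $\sigma_i^{-p}(\aleph_i^p)_Q$, $Q\in\mathcal D_i$, are independent and have bounded moments of order $p+1$. Their average is $V=\sigma_i^{-p}\|\aleph_i\|_p^p$. Choose $C_1$ so that $C_1^p\ge EV+1$. The Marcinkiewicz–Zygmund inequality gives
$$E[\|\aleph_i\|_p-C_1\sigma_i]_+^p\le\sigma_i^pE[V-EV-1]_+\le\sigma_i^pE|V-EV|^{p+1}\lesssim n^{-p/2}2^{-id/2}.$$
Summing over $i$ proves (ii). □

From now on $r<\infty$ unless stated otherwise. Put $p_c=r+2sr/d$ and $\bar s=s-d/r$, and define
$$\varphi_n=\begin{cases}n^{-s/(2s+d)},&p<p_c,\\[2pt](\ln n/n)^{s/(2s+d)}(\ln n)^{(1-r/q)_+/p},&p=p_c,\\[2pt](\ln n/n)^{sr/(dp)},&p>p_c,\ \bar s\le0,\\[2pt](\ln n/n)^{(\bar s+d/p)/(2\bar s+d)},&p>p_c,\ \bar s>0.\end{cases}$$

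**Proposition 4.2.** *Let $0<s<m$, $f\in\mathbb F(0)$ and $2^{i_n}\sim n^{1/(2s+d)}$. Then*
$$\|\mathfrak M_i\|_p\le2\lambda\sigma_i+C\varphi_n\quad(i_n\le i\le J),\qquad\|\mathfrak M_*\|_{p_c}^{p_c}\lesssim(\ln n/n)^{sr/d}\ln n.$$

*Proof.* If $p<r$, we may replace $r$ by $p$ without changing $\varphi_n$. So assume $p\ge r$.

At a given point, consider the first $j\ge i$ with $B_j^*\le\tau_i(j)$. If it exists, then $\mathfrak M_i\le2\tau_i(j)$; otherwise $\mathfrak M_i\le2B_J^*$. Since $\tau_i(j+1)\lesssim\tau_i(j)$,
$$[\mathfrak M_i-2\lambda\sigma_i]_+^p\lesssim\sum_{j=i}^J\tau_i(j)^pI\{B_j^*>\tau_i(j)\}+(B_J^*)^p.$$
By Lemma 2.1 and $f\le M$, the sequence $\zeta_j=2^{js}\|B_j^*\|_r$ has bounded $\ell_q$ norm, and $\|B_j^*\|_\infty\lesssim\beta_j:=2^{-j\max(\bar s,0)}$. Therefore
$$\big\|[\mathfrak M_i-2\lambda\sigma_i]_+\big\|_p^p\lesssim\sum_{j=i}^J\min\{\tau_i(j),\beta_j\}^{p-r}2^{-jsr}\zeta_j^r+\beta_J^{p-r}2^{-Jsr}.\tag{4.2}$$
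The last term is $O(\varphi_n^p)$ in all four cases. For the sum, note that
$$\tau_i(j)^{p-r}2^{-jsr}\sim\Big(\frac{j-i+1}n\Big)^{(p-r)/2}2^{jd(p-p_c)/2}.$$

- If $p<p_c$, the sum is at most a constant times $n^{-(p-r)/2}2^{i_nd(p-p_c)/2}\sim\varphi_n^p$.
- If $p=p_c$, it is at most a constant times $(\ln n/n)^{sr/d}\sum_{j\le J}\zeta_j^r$. This is $O(\varphi_n^p)$ by Hölder's inequality.
- If $p>p_c$ and $\bar s\le0$, bound $j-i+1$ by $C\ln n$. The resulting geometric sum is $O((\ln n/n)^{sr/d})$.
- If $p>p_c$ and $\bar s>0$, split the sum at $2^{j_1}\sim(n/\ln n)^{1/(2\bar s+d)}$. Use $\tau_i(j)\lesssim\tau_*(j)$ below $j_1$ and $\beta_j$ above it. Both parts are $O(2^{-j_1(\bar sp+d)})=O(\varphi_n^p)$.

The same argument with $\tau_*$ and $p=p_c$ proves the second assertion. □

The third proposition concerns a fixed polynomial test. Let $\bar y=\max_Qy_Q$, and let $\omega$ be the total volume of the cubes with $y_Q>2$.

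**Proposition 4.3.** *If $C_0$ is large enough, then with probability $1-O(n^{-p-3})$,*
$$|\widehat U-U|\le\eta+I\{\omega>0\}\,(C_0\bar y)^k\big(\sqrt{v_j\omega}+v_j^{3/4}\big)\ln n.\tag{4.3}$$

*Proof.* Condition on $\mathcal X$. The counts $N_Q$ are independent Poisson variables with means $\nu_Q=g_Q/(4\sigma_j^2)$. For $\delta_l=4l\sigma_j^2/L$ and $l\le k$, we have
$$\delta_l\le1/2,\qquad\delta_l\nu_Q=lg_Q/L,\qquad\delta_l^2\nu_Q\le4Mk.$$
The Poisson generating function gives $EY_{Q,l}=y_Q^l$ and $EY_{Q,l}^2\le y_Q^{2l}e^{4Mk}$.

All roots of $T_K(2y-1)$ are positive, so the absolute values of its coefficients sum to $T_K(3)$. It follows that $\sum_l|c_{Q,l}|\le6^k$. Thus $W_Q=\sum_lc_{Q,l}Y_{Q,l}$ satisfies
$$EW_Q=F_Q(y_Q),\qquad EW_Q^2\le C^k\max(1,y_Q)^{2k}.$$

Let $z=(2p+8)\ln n$. The event $\mathcal E_Q=\{N_Q\ge\nu_Q-\sqrt{2\nu_Qz}\}$ fails with probability at most $e^{-z}$. On this event,
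$$0\le Y_{Q,l}\le y_Q^le^{\delta_l(\nu_Q-N_Q)}\le y_Q^le^{\sqrt{8Mkz}}\le y_Q^lC^kv_j^{-1/4}.$$
The last step uses $\ln(1/v_j)\ge d\ln n/(2m+d)$ and the arithmetic–geometric mean inequality.

By the Cauchy–Schwarz inequality, replacing $W_Q$ by $W_QI_{\mathcal E_Q}$ changes its mean by at most $C^k\max(1,y_Q)^ke^{-z/2}$. Apply Bernstein's inequality to these truncated variables, and a union bound to the at most $n$ events $\mathcal E_Q$. With the stated probability,
$$|\widehat U-U|\le C_2^k\Big\{\sqrt{v_j\ln n}\,\Big(v_j\sum_Q\max(1,y_Q)^{2k}\Big)^{1/2}+\max(1,\bar y)^kv_j^{3/4}\ln n\Big\}.$$
Since $v_j\sum_Q\max(1,y_Q)^{2k}\le4^k+\omega\bar y^{2k}$, the choice $C_0=4C_2$ proves (4.3). □

## 5. Adaptive estimations

Let $\varepsilon=\varepsilon_0n^{-\alpha}$, where $\varepsilon_0>0$ and $\alpha\ge0$ are fixed. Put
$$\alpha_0=\frac r{2(p_c-1)},\qquad\alpha_1=\begin{cases}sr/d,&\bar s\le0,\\ d/(2\bar s+d),&\bar s>0.\end{cases}$$
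Call $\alpha$ *admissible* if $\alpha<\alpha_1$ or $\bar s>0$. For $\alpha<\alpha_1$, define
$$\rho_n=n^{\alpha/p_c}\Big(\frac{\ell_n}n\Big)^{\frac s{2s+d}},\qquad\ell_n=\begin{cases}(\ln n)^{-3},&\alpha=0,\\(\ln\ln n)^4(\ln n)^{-3},&0<\alpha<\alpha_0,\\\ln\ln n,&\alpha=\alpha_0,\\\ln n,&\alpha>\alpha_0.\end{cases}\tag{5.1}$$
For $\alpha\ge\alpha_1$ and $\bar s>0$, define $\rho_n=(\ln n/n)^{\bar s/(2\bar s+d)}$. Note that $\alpha_0<\alpha_1$ when $\bar s>0$. For every admissible $\alpha$, the rate $\rho_n$ decays polynomially.

We use the following condition.

**(N)** Either $\alpha=0$; or $0<\alpha<\alpha_1$ and $s\notin\mathbb N$; or $\alpha\ge\alpha_1$ and $\bar s\notin\mathbb N$.

**Theorem 5.1.** *Let $0<s<m$, $p,r\in[1,\infty)$ and $q\in[1,\infty]$, and let $\alpha$ be admissible. Under* (N),
$$\sup_{\theta\in\Theta,\ f\in\mathbb F(\varepsilon)}E|\widehat\theta-\theta|^p\lesssim\min\{\Delta,\rho_n\}^p.$$
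*Without* (N), *the bound holds with $\rho_n(\ln n)^2$ in place of $\rho_n$.*

*Proof.* We may assume $\Delta>0$. There are at most $n^3$ tests. We work on the event where Proposition 4.1(i) and all the inequalities (4.3) hold, which has probability $1-O(n^{-p})$.

If $a\le\theta$, then $g_Q\ge ah_Q$ for all $Q$, so the scan test accepts. Also $y_Q\le1$ for all $Q$, so $U\le0$ and $\omega=0$. Every polynomial test therefore accepts too.

Assume (N), and take $a\in G$ with $A\rho_n\le a-\theta\le2A\rho_n$. It suffices to show that $a$ is rejected when the constant $A$ is large. Indeed, $|\widehat\theta-\theta|\le2A\rho_n$ then holds on our event, while $|\widehat\theta-\theta|\le\Delta$ always holds.

*Choice of the level.* For $\alpha<\alpha_1$, choose $j$ with $2^{j(2s+d)}\sim n^{1+2\alpha/r}/\ell_n$. Then
$$\varepsilon^{-1/r}2^{-js}\sim\sigma_j\sqrt{\ell_n}\sim\rho_n,\qquad\frac{\varepsilon^2}{v_j}\sim\Big(\frac{n^{1-\alpha/\alpha_0}}{\ell_n}\Big)^{\frac d{2s+d}}.\tag{5.2}$$
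For $\alpha\ge\alpha_1$, choose $j$ with $2^{-j\bar s}\sim\sigma_j\sqrt{\ln n}\sim\rho_n$. In both cases $\sigma_j$ decays polynomially and $2^j\ge n^{1/(2m+d)}$. The tests used below thus belong to our family.

Apply Lemma 2.2, using the embedding into $B^{\bar s}_{\infty,\infty}$ if $\alpha\ge\alpha_1$. It provides cubes of total volume at least $\varepsilon/2$ with $f_Q\lesssim\rho_n$. Call them *low*. For large $A$,
$$(ah-g)_Q\ge\frac{A\rho_n}{2M}\ \text{ on low cubes},\qquad(ah-g)_Q\le2AM\rho_n\ \text{ on all cubes}.\tag{5.3}$$

*The negative terms of $U$.* Take $b\in G$ with $|b-\theta|\le1/n$. Theorem 3.1 gives $|\widehat g_b-g|\le5\mathfrak M_*+C/n$. If $y_Q\le1$, then
$$|y_Q-\widehat y_Q|\le\min\{1,|(\widehat g_b-g)_Q|/L\}.$$
Suppose that $\alpha<\alpha_1$, $\mu=\lceil p_c/2\rceil$ and $L\gtrsim\rho_n$. Since $\rho_n^{p_c}=n^\alpha(\ell_n/n)^{sr/d}$, Proposition 4.2 and (2.4) give
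$$v_j\sum_{Q:\,y_Q\le1}|F_Q(y_Q)|\le2L^{-p_c}\|\widehat g_b-g\|_{p_c}^{p_c}\le\varepsilon(\ln n)^{C_3}.\tag{5.4}$$
The constant $C_3$, and the constants $c',C_4$ below, do not depend on $A$.

(i) *The case $\alpha>\alpha_0$.* Here $\tau_*(j)\sim\rho_n$. By (5.3), every low cube satisfies (2.3) when $A$ is large.

(ii) *The case $\alpha<\alpha_0$.* Take $K=\lfloor c\ln n\rfloor$. If $\alpha=0$, put $\mu=0$ and $\gamma_n=1$. Otherwise put $\mu=\lceil p_c/2\rceil$ and $\gamma_n=\ln\ln n$.

By (5.2), $\eta=o(\varepsilon)$ for small $c$, and $\rho_n/L\sim\gamma_n^2/K^2$. By (5.3), $\bar y\le2$ for large $n$, so $|\widehat U-U|\le\eta$. On low cubes, $y_Q-1\ge c'A\gamma_n^2/K^2$. Moreover, for $1\le y\le2$,
$$T_K(2y-1)=\cosh\big(2K\operatorname{arsinh}\sqrt{y-1}\big)\ge\tfrac12e^{K\sqrt{y-1}}.$$
If $\alpha=0$, then (2.4) gives
$$U\ge\frac{\varepsilon_0}2\Big(\tfrac12e^{\sqrt{c'A}}-1\Big)-2.$$
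If $\alpha>0$, then (2.4) and (5.4) give
$$U\ge\frac\varepsilon2(\ln n)^{-4\mu}\Big(\tfrac12(\ln n)^{\sqrt{c'A}}-1\Big)-\varepsilon(\ln n)^{C_3}.$$
In both cases $U\ge\varepsilon>2\eta$ for large $A$, and $a$ is rejected.

(iii) *The case $\alpha=\alpha_0$.* Take $K=\lceil\ln\ln n\rceil$ and $\mu=\lceil p_c/2\rceil$, so that $L\sim\rho_n$. By (5.2), $v_j\lesssim\varepsilon^2\ln\ln n$ and $\eta\le\varepsilon(\ln n)^{C_4}$.

By (5.3), $\bar y$ is bounded, and $y_Q\ge e^{c'A}>2$ on low cubes. Hence $\omega\ge\varepsilon/2$. The second term of (4.3) is then at most $\omega\sqrt\varepsilon$ times a power of $\ln n$, so it is $o(\omega)$.

For $y>2$ we have $F_Q(y)\ge y^K-1\ge1$. Together with (5.4), this gives
$$U\ge\frac\omega2+\frac\varepsilon4\big((\ln n)^{c'A}-1\big)-\varepsilon(\ln n)^{C_3}.$$
Thus $\widehat U>\eta$ for large $A$.

Finally, suppose that (N) fails. At the same level $j$, Lemma 2.2 gives a cube with $f_Q\lesssim\rho_n\ln n$, and $\tau_*(j)\lesssim\rho_n(\ln n)^2$. The argument of (i) then applies with $\rho_n(\ln n)^2$ in place of $\rho_n$. □

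We now state the main result.

**Theorem 5.2.** *Let $0<s<m$, $p,r\in[1,\infty)$ and $q\in[1,\infty]$, and let $\alpha$ be admissible. Under* (N),
$$\sup_{\theta\in\Theta,\ f\in\mathbb F(\varepsilon)}E\|\widehat f_n-f\|_p^p\lesssim\big(\varphi_n+\min\{\Delta,\rho_n\}\big)^p.$$
*Without* (N), *the bound holds with $\rho_n(\ln n)^2$ in place of $\rho_n$. If $\Delta=0$, the bound $C\varphi_n^p$ holds on all of $\mathbb F(0)$.*

**Remark 5.1.** Let $\Delta>0$ be fixed, and put
$$\alpha^*=\alpha_1(1-p_c/p)_+.$$
Comparing exponents shows that the risk is $O(\varphi_n^p)$ if $\alpha=0$ or $\alpha<\alpha^*$. If $\alpha>\alpha^*$, then in the setting of Theorem 6.1 every estimator loses a power of $n$ relative to $\varphi_n$. Neither statement requires (N).

**Remark 5.2.** Compare the case $\Delta=0$ with [5, Theorem 5.2]. The rate $\varphi_n$ is smaller by a power of $\ln n$ for $p<p_c$. It is the same for $p>p_c$, and for $p=p_c$ with $q\le r$. For $p=p_c$ and $q>r$, it has an additional logarithm, which the proof of Theorem 6.1 shows to be necessary also on the class of [5]. At this boundary, the sum in [5, (5.8)] has about $\ln n$ terms with equal bounds, and that factor is omitted there.

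**Remark 5.3.** If $\alpha=0$ or $\Delta=0$, the case $r=\infty$ follows from $B^s_{\infty,q}(D)\subset B^s_{p,q}(D)$, with rate $n^{-s/(2s+d)}$.

*Proof of Theorem 5.2.* Put $\lambda'=10\lambda+5C_1$. For $i\ge i_n$, Theorem 3.1 and Proposition 4.2 give
$$\big[\|\widehat w^{\,i}_{\widehat\theta}-w\|_p-\lambda'\sigma_i\big]_+\lesssim\varphi_n+[\|\aleph_i\|_p-C_1\sigma_i]_++|\widehat\theta-\theta|.$$
Apply (3.1) in $L^p$ at the index $i_n$. Since $\sigma_{i_n}\lesssim\varphi_n$, Proposition 4.1(ii) yields
$$E\|\widehat w-w\|_p^p\lesssim\varphi_n^p+E|\widehat\theta-\theta|^p.$$
Finally, $|\widehat f_n-f|\le M|\widehat w-w|+M^2|\widehat\theta-\theta|$. If $\Delta=0$, then $\widehat\theta=\theta$. Otherwise apply Theorem 5.1. □

## 6. Lower bounds

Define $\rho_n^-$ as $\rho_n$, except that in (5.1) we take $\ell_n=(\ln n)^{-3}$ for $0<\alpha<\alpha_0$, and $\ell_n=1$ for $\alpha=\alpha_0$. Thus $\rho_n^-=\rho_n$ if $\alpha=0$ or $\alpha>\alpha_0$. Otherwise their ratio is a power of $\ln\ln n$.

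**Theorem 6.1.** *Let $h=I_D$, $s>0$, $p,r\in[1,\infty)$ and $q\in[1,\infty]$, and let $\alpha$ be admissible. Let $M$ be large enough and $\varepsilon_0$ small enough, depending on $s,r,q,d$.*

*(i) With infima over all estimators and suprema over $\Theta\times\mathbb F(\varepsilon)$,*
$$\inf_{\tilde\theta}\sup E|\tilde\theta-\theta|^p\gtrsim\min\{\Delta,\rho_n^-\}^p,\qquad\inf_{\tilde f}\sup E\|\tilde f-f\|_p^p\gtrsim\big(\varphi_n+\min\{\Delta,\rho_n^-\}\big)^p.$$

*(ii) Let $\Theta$ be fixed with $\Delta>0$, and let $\alpha_0<\alpha_1$. Any estimator of $\theta$ that attains the minimax rate for $\alpha=0$ has maximal risk $\gtrsim\rho_n^p$ for $\alpha=\alpha_0$.*

Part (ii) shows that an adaptive estimator cannot avoid the factor $\ln\ln n$ at $\alpha_0$.

The proof needs priors with many equal moments. The Besov constraint also requires their $r$-th moments to stay bounded.

**Lemma 6.1.** *There are $c_1,C>0$, depending only on $r$, with the following property. For each $K\ge1$ there are probability measures $\pi_0$ on $[0,2K^2]$ and $\pi_1$ on $[-1,2K^2]$, with equal moments up to order $K$, such that*
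$$\pi_0\{0\}\ge\tfrac12,\qquad\pi_1\{-1\}\ge c_1,\qquad\int|\xi|^r\,d\pi_i\le C.$$

*Proof.* Let $r'=\lceil r\rceil+1$, fix distinct $x_1,\dots,x_{r'}\in[1/2,1)$, and put
$$\Omega(z)=z\prod_{k=1}^K(1-z/k^2)\prod_{i=1}^{r'}(z-x_i).$$
Give each root $z$ the signed weight $1/\Omega'(z)$. By Lagrange interpolation, this signed measure annihilates all polynomials of degree at most $K$.

We have $|\Omega'(0)|\sim1$ and $|\Omega'(x_i)|\sim1$, uniformly in $K$. Also
$$|\Omega'(k^2)|=\frac{(K-k)!\,(K+k)!}{2(K!)^2}\prod_i(k^2-x_i)\gtrsim k^{2r'}.$$
So the positive and negative parts have the same mass, which is of order one, and they have bounded $r$-th moments.

Normalize both parts, push them forward by $z\mapsto2z-1$, and average each with the point mass at $0$. Let $\pi_1$ be the measure obtained from the part containing the root $0$, and $\pi_0$ the other. □

*Proof of Theorem 6.1.* We may observe a Poisson process of intensity $2ng$ instead of the sample. It contains at least $n$ points except with exponentially small probability. Error probabilities, and risks of bounded estimators, therefore change negligibly.

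Let $D_0=[1/8,1/4)^d$ and $e=(1/2,0,\dots,0)$. Fix a density $f_0\in C_c^\infty((1/2,1)\times(0,1)^{d-1})$ with $f_0\ge1$ on $D_0+e$. Take $M$ larger than twice its supremum and Besov norms. Let $\theta_0$ be the midpoint of $\Theta$, and put $g_0=\theta_0h+(1-\theta_0)f_0$.

Choose $\chi$ as in Lemma 2.1(ii), with $0\le\chi\le1$ and $|\{\chi=1\}|\ge1/2$. For dyadic $Q\subset D_0$, put $\psi_Q=\chi_Q-\chi_{Q+e}$, which has integral zero. Let $\Lambda_{Q,u}$ be the likelihood ratio of $g_0+u\psi_Q$ to $g_0$. Under $g_0$, these ratios are independent for disjoint cubes, and
$$E_0\Lambda_{Q,u}\Lambda_{Q,u'}=e^{uu'\mathcal I_Q},\qquad\mathcal I_Q=2n\int\psi_Q^2/g_0\lesssim n|Q|.\tag{6.1}$$
Below, $c>0$ is a sufficiently small constant.

*Step 1: the term $\varphi_n$.* Fix $\theta=\theta_0$. Form disjoint blocks in $D_0$, each consisting of $B_j\ge4$ cubes of some level $j$. Independently in each block, choose one cube $Q$ uniformly and add $t_j\psi_Q$ to $f_0$. Let $\omega_j$ be the total volume of the chosen cubes of level $j$.

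By Lemma 2.1(ii), the resulting density lies in $\mathbb F(1/4)$ if $t_j\lesssim c$ and $\|(2^{js}t_j\omega_j^{1/r})_j\|_{\ell_q}\lesssim c$.

Within a block, each alternative has Kullback–Leibler divergence $O(nv_jt_j^2)$ from the law under $g_0$. Suppose that $nv_jt_j^2\lesssim c^2\ln B_j$. By Fano's inequality, any rule misidentifies the chosen cube with probability at least $1/4$. The blocks are independent, and the alternatives within one block are at $L^p$ distance $\gtrsim t_jv_j^{1/p}$ from each other. The Bayes risk is therefore $\gtrsim\sum_jt_j^p\omega_j$.

Each of the following choices satisfies these constraints and makes this sum of order $\varphi_n^p$.

- If $p<p_c$, take one level with $2^j\sim n^{1/(2s+d)}$, and $t_j=c2^{-js}$, $B_j=4$, $\omega_j\sim1$.
- If $p>p_c$ and $\bar s\le0$, take one level with $v_j\sim\ln n/n$, and $t_j=c$, $\omega_j\sim v_j^{sr/d}$, $B_j\sim1/\omega_j$.
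- If $p>p_c$ and $\bar s>0$, take one level with $2^j\sim(n/\ln n)^{1/(2\bar s+d)}$, and $t_j=c2^{-j\bar s}$, $\omega_j=v_j$, $B_j\sim1/v_j$.
- If $p=p_c$, take $H$ levels with $n^{1+\delta}\le2^{j(2s+d)}\le n^{1+2\delta}$. Here $H=1$ if $q\le r$, and $H\sim\ln n$ otherwise. Give each level its own slab of $D_0$, of volume $\sim1/H$. Put
$$t_j=c\sigma_j\sqrt{\ln n},\qquad\omega_j\sim H^{-r/q}\big(2^{js}\sigma_j\sqrt{\ln n}\big)^{-r},\qquad B_j\sim1/(H\omega_j).$$
For small $\delta>0$ we have $v_j\le\omega_j\lesssim n^{-\delta r/2}$, so $\ln B_j\sim\ln n$. Each level contributes an amount of order $H^{-r/q}(\ln n/n)^{sr/d}$.

*Step 2: two values of the ratio.* Put $t=c\min\{\Delta,\rho_n^-\}$ and $\theta_1=\theta_0-t$. Choose $j$ as in the proof of Theorem 5.1, now with the $\ell_n$ that defines $\rho_n^-$. If $\alpha<\alpha_1$, then (5.2) holds, and
$$\varepsilon/v_j\sim\big(n^{1-\alpha(p_c-2)/r}/\ell_n\big)^{d/(2s+d)}$$
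grows polynomially. If $\alpha\ge\alpha_1$, then $\varepsilon=o(v_j)$.

Under hypothesis $i\in\{0,1\}$, the ratio is $\theta_i$, and on $D$ we take
$$g=g_0+t\sum_Q\xi_Q\psi_Q,\qquad f=\frac{g-\theta_i}{1-\theta_i}.$$
The coefficients will be random, with $\xi_Q\ge0$ under hypothesis $0$ and $\xi_Q\ge-1$ under hypothesis $1$. If $t\max|\xi_Q|\to0$, then $f$ is a density bounded by $M$, and
$$\|f-f_0\|_{B^s_{r,q}}\lesssim t+t2^{js}\Big(v_j\sum_Q|\xi_Q|^r\Big)^{1/r}.\tag{6.2}$$
Under hypothesis $1$, $f$ vanishes on at least half of each cube with $\xi_Q=-1$.

On the slab $\{1/4<x_1<1/2\}$, the density $f$ equals $0$ under hypothesis $0$, and $t/(1-\theta_1)$ under hypothesis $1$. So both $\theta$ and $f$ are separated by order $t$. To prove (i), it remains to find priors for which $f\in\mathbb F(\varepsilon)$ with probability $1-o(1)$ and the two laws of the data have small $\chi^2$ divergence.

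*Step 3: the case $\alpha<\alpha_0$.* Take $R=\lceil4\varepsilon/(c_1v_j)\rceil$ cubes in $D_0$, which is possible for small $\varepsilon_0$. Draw their coefficients independently from the measure $\pi_i$ of Lemma 6.1, with $K=\lceil\ln n\rceil$. Set the other coefficients to zero. Note that $tK^2\to0$.

Since $R$ grows polynomially, Chebyshev's inequality shows that $\sum|\xi_Q|^r\lesssim R$ with probability $1-o(1)$. Likewise, under hypothesis $1$, at least $c_1R/2$ coefficients equal $-1$ with probability $1-o(1)$. By (5.2) and (6.2), $f\in\mathbb F(\varepsilon)$ on these events.

For one cube, put $\Lambda_i=\int\Lambda_{Q,t\xi}\,d\pi_i(\xi)$. Then $\Lambda_0\ge1/2$ and $t^2\mathcal I_Q\lesssim c^2K^{-3}$. Expanding (6.1) and using the equality of moments, we obtain
$$E_0\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le2\sum_{l>K}\frac{(t^2\mathcal I_Q)^l}{l!}\Big(\int\xi^l\,d(\pi_1-\pi_0)\Big)^2\le8\sum_{l>K}\frac{(Cc^2K)^l}{l!}\le n^{-2}.$$
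There are at most $n$ independent cubes, so the total divergence tends to zero.

*Step 4: the case $\alpha\ge\alpha_0$.* Under hypothesis $0$, put $\xi\equiv0$. Under hypothesis $1$, form $R=\lceil2\varepsilon/v_j\rceil$ blocks of $B\sim1/(Rv_j)$ cubes. Independently in each block, set one uniformly chosen coefficient to $-1$ and the rest to zero.

By (6.2), all these densities lie in $\mathbb F(\varepsilon)$. By (6.1), the divergence satisfies
$$1+\chi^2\le\exp\big\{CR^2v_j\big(e^{Ct^2/\sigma_j^2}-1\big)\big\}.\tag{6.3}$$
If $\alpha>\alpha_0$, then $R^2v_j$ decays polynomially and $t^2/\sigma_j^2\lesssim c^2\ln n$. If $\alpha=\alpha_0$, then $R^2v_j\sim1$ and $t^2/\sigma_j^2\lesssim c^2$. In both cases the divergence is small for small $c$. This proves (i).

*Step 5: adaptation at $\alpha_0$.* Repeat Step 4 with $\ell_n=\ln\ln n$ and $t=c\rho_n$. Now $R^2v_j\lesssim1$, so (6.3) gives $1+\chi^2\le\exp(C\sqrt{\ln n})$.

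The minimax rate for $\alpha=0$ is polynomially smaller than $t$. For an estimator attaining it, the event $\mathcal E=\{|\tilde\theta-\theta_0|>t/2\}$ thus has polynomially small probability under $(\theta_0,f_0)$. By the Cauchy–Schwarz inequality,
$$P_1(\mathcal E)\le\sqrt{(1+\chi^2)P_0(\mathcal E)}\to0.$$
Outside $\mathcal E$ we have $|\tilde\theta-\theta_1|\ge t/2$. This proves (ii). □

## 7. Conclusions and future research

Suppose that $h$ is bounded above and below and that the hidden density vanishes on a set of fixed positive measure. Then the $L^p$ rates for a known mixing ratio remain attainable when the ratio is unknown, whatever the shape of that set. In the setting of Theorem 6.1, the minimax rate is exactly $\varphi_n+\min\{\Delta,\rho_n\}$ for $\alpha=0$, and for admissible $\alpha>\alpha_0$ under (N). The threshold $\alpha^*$ of Remark 5.1 marks where not knowing $\theta$ begins to cost a power of $n$.

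Some questions remain open. For $0<\alpha\le\alpha_0$, our bounds on the minimax risk differ by a power of $\ln\ln n$, although this factor is necessary for adaptive estimation of $\theta$ at $\alpha_0$. When (N) fails, a power of $\ln n$ remains. We have not determined the rate for $s\le d/r$ and $\alpha\ge sr/d$. Finally, the lower bounds are for uniform $h$, and particular nonsmooth backgrounds may allow faster estimation of $\theta$.
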